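# Universal adaptive policies for stable discounted decision processes with incomplete state information

Claude

*Autonomous unpublished manuscript*

Discounted Markov decision processes with incomplete state information are considered, in which the Polish state space, the transition law and the observation law are all unknown. The reward is a known bounded function of the action and the observation, and the model is continuous in the action. It is shown that, if the observation space is countable, a single policy is asymptotically optimal in the sense of Schäl for every model that is stable under it. Stability follows from tightness of the averaged state distributions when the state space is discrete, or when the action set is compact and the transition law is continuous in total variation. The result extends to Euclidean observations with Hölder densities and to σ-compact parametric families continuous in total variation. No identifiability, ergodicity or filter stability is assumed. In contrast, every uncountable Polish observation space carries a stable parametric family which has strongly consistent estimators but no asymptotically optimal adaptive policy.

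KEYWORDS: Markov decision process, Incomplete state information, Polish state space, Discounted reward criterion, Asymptotically optimal policies, Nonparametric adaptive control.

## 1. Introduction

We study the adaptive control of a partially observed system from a single trajectory, with observed rewards and the discounted criterion. There are two main results.

(i) We construct a policy which is asymptotically optimal in the sense of Schäl [15] for a whole nonparametric class of models (Theorem 2). For countable observations, the class consists of *all* models with Polish state space that are continuous in the action and stable under the policy. Stability is a tightness condition on the hidden state (Definition 2). Continuous observations are allowed under either of two regularity conditions (Proposition 3).

(ii) For uncountable observation spaces some such condition is necessary, even if the unknown parameter can be estimated consistently under every policy (Theorem 3).

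The question comes from Hernández-Lerma [8]. He obtained asymptotically optimal adaptive policies on Polish state spaces from strongly consistent (SC) parameter estimators, with the declared aim of treating incomplete state information. His concluding section leaves that case open and locates the difficulty in the construction of SC estimators, perhaps along the lines of Baum and Petrie [1]. For stable models with observed rewards, our results show that SC estimators are neither necessary nor sufficient. For a family continuous in total variation, with a compact action set, a σ-compact parameter set is enough without any estimator. A Polish parameter set, as in [8], is not enough even with one.

Earlier work on the partially observed problem assumes that consistent estimators are available [9], that the state is seen exactly on a recurrent set [6], or that the model is finite and connected [7]; the last two papers concern average rewards. Kara and Yüksel [10] learn nearly optimal policies under filter stability and ergodicity, and recent estimation bounds [18] use rank and ergodicity conditions on a finite model. The closest results for our criterion come from general reinforcement learning. Asymptotically optimal policies exist for countable classes of environments [4, 13], and finite mistake bounds hold for classes compact in a metric uniform over histories [12]. Our class for countably infinite observations is not even separable in that metric, since it allows the best action to be an arbitrary function of an independently drawn observation. We know of no earlier policy that is asymptotically optimal for a nonparametric class of partially observed models without assumptions of the kinds just listed.

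Several ingredients of the proof are borrowed. The merging of predictions goes back to Blackwell and Dubins [3], and Sharan et al. [16] showed that short windows predict a hidden Markov process well on average, without mixing. Random exploration is used to control the errors for untried actions in [11], among others. The counting argument in Lemma 3 is of weighted-majority type [14], and our restart probabilities are those of reservoir sampling [17]. The random signs in Theorem 3 are a standard device for lower bounds in density estimation [5].

Section 2 describes the model and the stability condition. Section 3 treats approximation by finite mixtures of models. The policy is constructed and analysed in Section 4, and the negative result is proved in Section 5. Section 6 discusses the assumptions.

## 2. The decision model

All functions and kernels are Borel, and $P(S)$ denotes the space of probability measures on $S$. We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, so that

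$$\Big|\int u\,d\mu-\int u\,d\nu\Big|\le\|\mu-\nu\|\quad\text{whenever }0\le u\le1. \tag{1}$$

The controller is given a Polish action space $A$, a Polish observation space $Y$, a discount factor $0\le\beta<1$, and a bounded reward function $r(a,y)$, continuous in $a$. After an affine change of scale, $0\le r\le1-\beta$.

The controller is not given the *model* $(S,q,p)$. Here $S$ is a Polish space, $p\in P(S)$ is the law of the initial state $X_0$, and $q(x,a,\cdot)$ is the law of $(X_{n+1},Y_{n+1})$ when $X_n=x$ and the action is $A_n=a$. The reward at time $n$ is $r(A_n,Y_{n+1})$. Thus the reward is observed, but its mean is an unknown function of the hidden state and the action. We assume of the true model:

(A1) For each $x\in S$, the map $a\mapsto q(x,a,\cdot)$ is continuous in total variation.

This is no restriction if $A$ is discrete. Some applications use the stronger condition:

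(A2) $A$ is compact and $(x,a)\mapsto q(x,a,\cdot)$ is continuous in total variation.

A *policy* $d$ chooses $A_n$ from the history $h_n=(A_0,Y_1,\dots,A_{n-1},Y_n)$ and from private random numbers independent of the system noise. We write $P_z^d$ and $E_z^d$ when the initial law is $z$, and put

$$v^*(z):=\sup_dE_z^d\sum_{n=0}^\infty\beta^nr(A_n,Y_{n+1})\in[0,1].$$

The *belief* $Z_n$ is the conditional law of $X_n$ given the controller's information. It obeys a Borel recursion $Z_{n+1}=\Phi(Z_n,A_n,Y_{n+1})$ that does not depend on the policy [2, Chapter 10]. Both $Z_n$ and $v^*$ refer to the true model and are unknown to the controller.

Fix a dense sequence $\alpha_1,\alpha_2,\dots$ in $A$, and let $A(k)=\{\alpha_1,\dots,\alpha_k\}$. Fix also a countable algebra $\mathcal A$ generating the Borel sets of $Y$. A *plan* of length $0$ does nothing. A plan of length $n+1$ takes an action $\alpha_i$, observes $y$, and then follows a plan $\pi(y)$ of length $n$, where $\pi(\cdot)$ is constant on the cells of a finite partition from $\mathcal A$. Let $J(z,\pi)$ be the expected discounted reward collected during the plan $\pi$.

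There are countably many plans. Choose finite nonempty sets $\Pi(k)$, increasing to the set of all plans of positive length, such that the plans in $\Pi(k)$ have length at most $k$ and use only actions in $A(k)$.

PROPOSITION 1. *Under* (A1), $v^*(z)=\sup_\pi J(z,\pi)$. *This function is Borel and satisfies*

$$v^*(z)=\sup_{a\in A}E_z^a\,[r(a,Y_1)+\beta v^*(Z_1)], \tag{2}$$

*where the superscript indicates the first action.*

Proof. Let $u_n(z)$ be the supremum of $J(z,\pi)$ over plans of length $n$. For $a\in A$ and a continuation $\pi(\cdot)$ as above, consider

$$\int z(dx)\int q(x,a,dx',dy)\,[r(a,y)+\beta J(\delta_{x'},\pi(y))].$$

By monotone convergence and approximation of Borel sets by sets of $\mathcal A$, its supremum over $\pi(\cdot)$ is $E_z^a[r(a,Y_1)+\beta u_n(Z_1)]$. For fixed $\pi(\cdot)$ it is continuous in $a$, so restricting $a$ to the $\alpha_i$ does not change its supremum over $a$. Hence $u_{n+1}(z)=\sup_{a\in A}E_z^a[r(a,Y_1)+\beta u_n(Z_1)]$.

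The Borel functions $u_n$ therefore increase uniformly to a solution $u$ of (2). Iterating (2) along an arbitrary policy gives $u\ge v^*$, while $u\le v^*$ because $r\ge0$. ∎

We use the discrepancy function of [8], with the sign reversed:

$$\varphi(z,a):=v^*(z)-E_z^a[r(a,Y_1)+\beta v^*(Z_1)]\in[0,1].$$

If the plan $\pi$ begins with the action $a$, then

$$\varphi(z,a)\le v^*(z)-J(z,\pi). \tag{3}$$

DEFINITION 1 (Schäl [15]). A policy $d$ is *asymptotically optimal* (AO) for the model if

$$E_p^dv^*(Z_N)-E_p^d\sum_{n=N}^\infty\beta^{n-N}r(A_n,Y_{n+1})\to0\quad\text{as }N\to\infty.$$

The policy is thus compared with a controller who knows the model and the entire observed history, and takes over at time $N$. By telescoping, the difference equals $\sum_{n\ge N}\beta^{n-N}E_p^d\varphi(Z_n,A_n)$. So $d$ is AO if and only if $E_p^d\varphi(Z_n,A_n)\to0$.

For $z,z'\in P(S)$, let $D(z,z')$ be the supremum over policies $d$ of the distance $\|\cdot\|$ between the laws of $(A_0,Y_1,A_1,\dots)$ under $P_z^d$ and $P_{z'}^d$. This is a pseudometric, and $D(z,z')\le\|z-z'\|$. By (1), $v^*$ is 1-Lipschitz for $D$. We identify a state with its Dirac measure.

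DEFINITION 2. A sequence $\{\nu_N\}$ in $P(S)$ is *confined* if for every $\varepsilon>0$ there is a finite union $C$ of Borel sets, each of $D$-diameter at most $\varepsilon$, with $\limsup_N\nu_N(S\setminus C)\le\varepsilon$. The model is *stable under* $d$ if the averaged state distributions

$$\nu_N:=\frac1N\sum_{n<N}P_p^d(X_n\in\cdot\,) \tag{4}$$

are confined.

PROPOSITION 2. *If $S$ is countable and discrete, or if* (A2) *holds, every tight sequence in $P(S)$ is confined.*

Proof. The first action does not depend on the initial state, so $D(x,x')\le\sup_a\|q(x,a,\cdot)-q(x',a,\cdot)\|$. In either case each point therefore has a neighbourhood of $D$-diameter at most $\varepsilon$. Finitely many of these cover a given compact set. ∎

Stability does not require the system to forget its initial state. Periodic and reducible models are allowed.

LEMMA 1. *Let $\{\nu_N\}$ be confined and $0<\varepsilon<1$. There are a finite set $G$ of finitely supported beliefs, a Borel map $\gamma:P(S)\to G$, and a function of the form $\psi(z)=z(S\setminus C)+\varepsilon/2$, such that*

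$$D(z,\gamma(z))\le\psi(z),\qquad\limsup_N\psi(\nu_N)\le\varepsilon.$$

Proof. Apply Definition 2 with $\varepsilon/4$. Write $C$ as a disjoint union of nonempty Borel sets $C_1,\dots,C_l$ of diameter at most $\varepsilon/4$, and choose $x_i\in C_i$. Move the mass $z(C_i)$ to $x_i$ and the remaining mass to $x_1$. This changes $z$ by at most $\varepsilon/4+z(S\setminus C)$ in the distance $D$. Then round to a finite $\varepsilon/4$-net of $P(\{x_1,\dots,x_l\})$. ∎

Note that $E\psi(Z_n)$ is the value of $\psi$ at the law of $X_n$.

## 3. Approximating models

Let $Y(1)\subset Y(2)\subset\cdots$ be Borel sets with union $Y$. For a given $m$, an observation outside $Y(m)$ is called an *alarm*. The *censored* version of a model replaces the first alarm, and all later observations, by a symbol $\dagger$ with reward zero.

For two models $e,f$, possibly with different state spaces, let $D_m(e,f)$ be the supremum of the distance between the laws of their censored histories of length $2^m$. The supremum is over policies that see only the censored history and use actions in $A(m)$. We abbreviate $(S,q,z)$ to $z$ when $(S,q)$ is the true system. Then $D_m(z,z')\le D(z,z')$.

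DEFINITION 3. A *sieve* consists of sets $Y(m)$ as above and finite nonempty sets $\mathcal E_m$ of models. It *covers* $(S,q,p)$ if

$$\min_{e\in\mathcal E_m}D_m(z,e)\to0\quad\text{for every finitely supported }z\in P(S).$$

No rate of convergence is required.

PROPOSITION 3. *Each of the following classes is covered by a single sieve.*

(a) *$Y$ is countable, and the class consists of all models.*

(b) *$Y=\mathbb R^l$, and the class consists of all models with $q(x,a,dx',dy)=q_0(x,a,dx')\,g(x,a,x',y)\,dy$ for which*

$$\sup_{x,a,x'}\int|g(x,a,x',y+h)-g(x,a,x',y)|\,dy\le c|h|^\kappa,\quad h\in\mathbb R^l. \tag{5}$$

*The constants $c,\kappa>0$ may depend on the model.*

(c) *$Y$ is any Polish space, and the class is $\{(S,q_\theta,p):\theta\in T,\ p\in P(S)\}$. Here $T$ is a σ-compact metric space, each $q_\theta$ satisfies* (A2), *and, as in* [8],

$$\sup_{x,a}\|q_{\theta'}(x,a,\cdot)-q_\theta(x,a,\cdot)\|\to0\quad\text{as }\theta'\to\theta. \tag{A3θ}$$

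Proof. (a) Take $Y(m)$ finite. Associate with a model the finite table of probabilities of the censored observation words of length $2^m$, given the action words from $A(m)$. Under any policy, the probability of a history is a table entry multiplied by a factor in $[0,1]$ that does not depend on the model. Hence $D_m$ is at most the $\ell^1$-distance between tables. The tables form a bounded subset of a Euclidean space, so we can take for $\mathcal E_m$ a finite $1/m$-net.

(b) Take $Y(m)=[-m,m)^l$, and partition $\mathbb R^l$ into dyadic cubes of side $s=2^{-m^2}$. Let $\bar g$ be obtained by averaging $g$ in $y$ over each cube. Suppressing $(x,a,x')$,

$$\int|g-\bar g|\,dy\le s^{-l}\int_{[-s,s]^l}\int|g(y+h)-g(y)|\,dy\,dh\le2^lc\,(s\sqrt l)^\kappa.$$

By coupling step by step, replacing $g$ with $\bar g$ costs at most $2^{m+l}c(s\sqrt l)^\kappa$ in $D_m$, and this tends to zero. If the densities are constant on cubes, an observation consists of a cube and an independent uniform point in it. The argument of (a), applied to the cube labels, gives a finite $1/m$-net for all such models.

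(c) Take $Y(m)=Y$ and compact sets $T_m\uparrow T$. Choose a finite set $T_m'$ whose kernels form a $4^{-m}$-net of $\{q_\theta:\theta\in T_m\}$ for the distance in (A3θ). Enumerate as $z_1,z_2,\dots$ the finite rational mixtures of points from a countable dense subset of $S$, and put

$$\mathcal E_m=\{(S,q_\theta,z_i):\theta\in T'_m,\ i\le m\}.$$

For each $\theta$, the $z_i$ approximate every finitely supported belief in $D$, by the proof of Proposition 2. Replacing $\theta\in T_m$ with a suitable point of $T'_m$ costs at most $2^m4^{-m}$ in $D_m$. ∎

We next estimate the loss from planning with a mixture of the models in $\mathcal E_m$. Put $k_j=\lceil\sqrt j\,\rceil$. Fix $1\le j<m$ and write $k=k_j$.

For a model $f$ and a censored history $h$, let $J_f(h,\pi)$ be the conditional expected reward of the plan $\pi$, started after $h$, in the censored model. It is zero if $h$ contains $\dagger$.

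A positive probability vector $w$ on $\mathcal E_m$ defines a model, also denoted by $w$: draw $e$ with probability $w(e)$ and run it. The posterior $w(e\mid h)$ does not depend on the policy and does not change after the first $\dagger$. We fix Borel versions of these quantities. Let $\pi_w(h)$ maximize $J_w(h,\cdot)$ over $\Pi(k)$, with ties broken in a fixed order. Its loss in the model $f$ is

$$\rho_f(h):=\max_{\pi\in\Pi(k)}J_f(h,\pi)-J_f(h,\pi_w(h))\in[0,1].$$

LEMMA 2. *Let $2^j\le L\le2^m$ and $\mathcal I=\{L-2^j,\dots,L-1\}$. Let $d$ draw its actions from $A(m)$ with probabilities depending on the censored history. Suppose that, at the times in $\mathcal I$, every action in $A(k)$ has probability at least $k^{-2}$. Then, for every model $f$ and every $e\in\mathcal E_m$,*

$$E_f^d\Big[2^{-j}\sum_{t\in\mathcal I}\rho_f(h_t)\Big]\le P_f^d\{w(e\mid h_L)>k\,w(e)\}+3D_m(f,e)+\delta_j, \tag{6}$$

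*where $\delta_j:=k2^{-j}+k^{3/2}\exp(-k)+3k^{2k+1}2^{-j/2}\to0$ as $j\to\infty$.*

Proof. Let $\mathcal I'=\{t\in\mathcal I:t+k\le L\}$. The other times contribute at most $k2^{-j}$.

For $t\in\mathcal I'$ and a Borel selection $\pi(h_t)\in\Pi(k)$, the number $E_f^dJ_f(h_t,\pi(h_t))$ is the expectation of a $[0,1]$-valued function of $h_L$, under the policy that follows $d$ until time $t$ and then the selected plan. It is therefore 1-Lipschitz in $f$ for $D_m$. So is its supremum over selections, which equals $E_f^d\max_\pi J_f(h_t,\pi)$, and so is the probability in (6). At a total cost of $3D_m(f,e)$, we may thus take $f=e$.

Let $P$ and $Q$ be the laws of the censored history under $d$ in the models $e$ and $w$. The density of $P$ with respect to $Q$ on $h_t$ is $\Lambda_t=w(e\mid h_t)/w(e)$. Define $\eta_t\in[0,1]$ by

$$1-\eta_t=E_P[(\Lambda_t/\Lambda_{t+k})^{1/2}\mid h_t].$$

This is the Hellinger affinity of the two conditional laws of the next $k$ steps. Their distance $\|\cdot\|$ is therefore at most $\sqrt{2\eta_t}$.

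For $t\in\mathcal I'$ and $\pi\in\Pi(k)$, multiply the discounted reward over the length of $\pi$ by the indicator that the actions agree with $\pi$, and divide by the probabilities that $d$ gives to these actions. (After $\dagger$, let $\pi$ use $\alpha_1$.) The result lies in $[0,k^{2k}]$, and its conditional means under $P$ and $Q$ are $J_e(h_t,\pi)$ and $J_w(h_t,\pi)$. Consequently, $P$-almost surely,

$$\rho_e(h_t)\le2\max_{\pi\in\Pi(k)}|J_e(h_t,\pi)-J_w(h_t,\pi)|\le3k^{2k}\sqrt{\eta_t}. \tag{7}$$

The process $\Lambda_t^{-1/2}$ is a $P$-supermartingale starting at $1$, and $(1-\eta)\exp\eta\le1$. For each residue class $\mathcal I'_c$ of $\mathcal I'$ modulo $k$, successive conditioning gives

$$E_P\Big[\Lambda_L^{-1/2}\exp\sum_{t\in\mathcal I'_c}\eta_t\Big]\le1.$$

Markov's inequality, summed over the $k$ classes, yields

$$P\Big\{\Lambda_L\le k,\ \sum_{t\in\mathcal I'}\eta_t>k^2\Big\}\le k^{3/2}\exp(-k).$$

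If $\sum_{\mathcal I'}\eta_t\le k^2$, then (7) and the Cauchy–Schwarz inequality bound $2^{-j}\sum_{\mathcal I'}\rho_e(h_t)$ by $3k^{2k+1}2^{-j/2}$. Otherwise we bound it by $1$. This proves (6). Finally, $\delta_j\to0$ because $k_j\to\infty$ and $k_j\log k_j=o(j)$. ∎

The size of $\mathcal E_m$ does not appear in (6). It is enough to find priors whose posteriors seldom exceed them by a large factor, and the policy below learns such priors.

## 4. Asymptotically optimal policies

Fix a sieve. Put $c_m=\sum_{i\le m}2^i(1+\log_2|\mathcal E_i|)$, and choose integers $0=t_1<t_2<\cdots$ with $t_m\ge mc_m$ for $m\ge2$. The times $t_m\le n<t_{m+1}$ form *epoch* $m$. If $m(N)$ is the epoch containing $N-1$, then

$$m(N)\le c_{m(N)}=o(N). \tag{8}$$

We first define an auxiliary policy $\sigma$. During epoch $m$ it uses $Y(m)$ and $\mathcal E_m$ as follows.

I. *Runs.* The epoch is divided into consecutive runs. The steps of a run have *positions* $1,2,\dots$, and the positions $2^j\le u<2^{j+1}$ form *stage* $j$. A run ends after a step that produces an alarm, after position $2^m-1$, or at the end of the epoch, whichever comes first.

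II. *Windows.* Each position $u<2^{m-1}$ has a weight vector $\tilde w_u$ on $\mathcal E_m$, with all entries equal to $1$ at the start of the epoch. When a run reaches such a position $u$, in stage $j-1$, a *window of level* $j$ is opened. Its prior $w$ is $\tilde w_u$ normalized. The window records the censored history $h$ from that step on, and closes at the end of stage $j$ or at an earlier alarm. When it closes, $\tilde w_u(e)$ is doubled for every $e$ with $w(e\mid h)>k_jw(e)$. Windows still open at the end of the epoch are discarded.

III. *Actions.* In stage $0$, take $\alpha_1$. At each step of stage $j\ge1$, with probability $1/k_j$ take a uniform action from $A(k_j)$. Otherwise, choose uniformly one of the $2^{j-1}$ windows of level $j$ in the current run, and take the first action of its plan $\pi_w(h)\in\Pi(k_j)$.

An alarm sends the controller back to stage $0$. The rate of exploration thereby adapts to the unknown frequency of the observations that the sieve does not yet describe.

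LEMMA 3. *Fix $j_0\ge1$ and one model $e_m\in\mathcal E_m$ for each epoch. On every trajectory, at most $2N/k_{j_0}+c_{m(N)}$ windows of level at least $j_0$ close by time $N$ with a doubling of the chosen model.*

Proof. In a window of level $j$, the doubled models have total prior probability at most $1/k_j$. So a closing multiplies the total mass of $\tilde w_u$ by at most $1+1/k_j$. If in epoch $m$ there have been $n_u$ closings for position $u$, and $n_u'$ of them doubled $e_m$, then

$$2^{n'_u}\le|\mathcal E_m|(1+1/k_j)^{n_u},\qquad\text{so}\qquad n'_u\le\log_2|\mathcal E_m|+2n_u/k_j.$$

Sum over epochs and over the positions with $j\ge j_0$. At most $N$ windows have been opened in all. ∎

Write $\ell_n(z):=E_z^\sigma\varphi(Z_n,A_n)$ and $\bar\ell_N:=N^{-1}\sum_{n<N}\ell_n$. We show that $\sigma$ is optimal in Cesàro mean, allowing a random initial belief whose law depends on $N$.

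THEOREM 1. *Assume that the model satisfies* (A1) *and is covered by the sieve. Let $\mu_N$ be probability measures on $P(S)$ such that the sequence*

$$\nu'_N:=\frac1N\sum_{n<N}\int P_z^\sigma(X_n\in\cdot\,)\,\mu_N(dz) \tag{9}$$

*is confined. Then $\int\bar\ell_N\,d\mu_N\to0$.*

Proof. For each $N$, let $E$ denote expectation under $\sigma$ with $Z_0$ drawn from $\mu_N$, and let $\mathcal F_n$ be generated by $Z_0$ and $h_n$. Given $0<\varepsilon<1$, take $G,\gamma,\psi$ from Lemma 1 applied to $\{\nu'_N\}$. Then

$$\sum_{n<N}E\psi(Z_n)\le\varepsilon N+o(N). \tag{10}$$

*Step 1. The expected number of runs begun before time $N$ is $o(N)$.*

Fix $K$, and choose $k$ such that only actions in $A(k)$ are used at positions below $K$. If $n$ lies in epoch $m$, then

$$P\{A_n\in A(k),\ Y_{n+1}\notin Y(m)\mid\mathcal F_n\}\le\psi(Z_n)+\max_{g\in G,\,a\in A(k)}P_g^a\{Y_1\notin Y(m)\}.$$

The maximum tends to zero as $m\to\infty$. Since $\varepsilon$ in (10) is arbitrary, the expected number of alarms at positions below $K$, during the first $N$ steps, is $o(N)$.

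At most $N/K$ runs have $K$ or more steps before time $N$. Every other run is ended by such an alarm, is the last run of its epoch, contains time $N-1$, or lies in one of the finitely many epochs with $2^m\le K$. By (8), the expected number of runs is at most $N/K+o(N)$. Now let $K\to\infty$.

*Step 2. Reduction to windows.*

Fix $\varepsilon$ and the corresponding $G,\gamma,\psi$. By Proposition 1, we can choose $j_0$ so large that

$$|G|/k_{j_0}\le\varepsilon,\qquad\sup_{j\ge j_0}\delta_j\le\varepsilon,\qquad\max_{\pi\in\Pi(k_{j_0})}J(g,\pi)>v^*(g)-\varepsilon\quad(g\in G). \tag{11}$$

Let $J^m(z,\pi)$ be the expected reward of $\pi$ in the censored model. It is 1-Lipschitz for $D$ and increases to $J(z,\pi)$ as $m\to\infty$. Choose $m_0$ such that, for $m\ge m_0$, the last inequality in (11) holds with $J^m$, and each $g\in G$ has a model $e_m(g)\in\mathcal E_m$ with $D_m(g,e_m(g))\le\varepsilon$.

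Call a run *regular* if it begins in an epoch $m\ge m_0$, at least $2^m$ steps before $\min\{t_{m+1},N\}$. This is known when the run begins, and all windows of such a run close by time $N$. A time or a window in a regular run is called regular if its stage or level is at least $j_0$. At most $t_{m_0}+c_{m(N)}$ times before $N$ lie outside regular runs, and each run has fewer than $2^{j_0}$ steps in stages below $j_0$. By Step 1, the expected number of irregular times before $N$ is $o(N)$.

Let $t$ be a regular time, in stage $j$ and epoch $m$. Comparing $Z_t$ with $\gamma(Z_t)$ gives

$$v^*(Z_t)\le\max_{\pi\in\Pi(k_j)}J^m(Z_t,\pi)+2\psi(Z_t)+\varepsilon.$$

For a window of level $j$ opened at time $n$ in the same run, let $\pi_{n,t}$ be its plan at time $t$, and put

$$\rho(n,t):=\max_{\pi\in\Pi(k_j)}J^m(Z_t,\pi)-J^m(Z_t,\pi_{n,t}).$$

Using (3), $J^m\le J$, rule III and $1/k_j\le\varepsilon$, we obtain

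$$E[\varphi(Z_t,A_t)\mid\mathcal F_t]\le2\psi(Z_t)+2\varepsilon+2^{1-j}\sum_n\rho(n,t),$$

where the sum is over these windows. For a regular window of level $j$ opened at time $n$, let $\Xi_n=2^{-j}\sum_t\rho(n,t)$, summed over the times in stage $j$ of its run. Let $\Xi_n=0$ if no regular window is opened at time $n$. Then (10) gives

$$\sum_{t<N}E\varphi(Z_t,A_t)\le4\varepsilon N+2\sum_{n<N}E\,\Xi_n+o(N). \tag{12}$$

*Step 3. The loss of the windows.*

Suppose a regular window of level $j$ is opened at time $n$, in position $u$, and condition on $\mathcal F_n$. Its prior $w$ is then fixed, and the system evolves as the model $f=(S,q,Z_n)$. Until the window closes, the action probabilities of $\sigma$ are functions of the window's record. After an alarm, extend this rule fictitiously by uniform actions from $A(k_j)$.

We obtain a policy satisfying the hypotheses of Lemma 2, with $L=2^{j+1}-u$. Before an alarm, $\rho(n,t)$ equals $\rho_f$ evaluated at the record. After an alarm, $\rho_f$ vanishes and the posterior is constant. So the extension changes neither $\Xi_n$ nor the doublings. Lemma 2, with $e=e_m(\gamma(Z_n))$, gives

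$$E[\Xi_n\mid\mathcal F_n]\le P\{\text{this window doubles }e_m(\gamma(Z_n))\mid\mathcal F_n\}+3\psi(Z_n)+4\varepsilon.$$

Apply Lemma 3 once for each $g\in G$. The doublings counted here number at most $|G|(2N/k_{j_0}+c_{m(N)})\le2\varepsilon N+o(N)$. Hence $\sum_{n<N}E\,\Xi_n\le9\varepsilon N+o(N)$, and (12) yields $\limsup_N\int\bar\ell_N\,d\mu_N\le22\varepsilon$. ∎

Definition 1 asks for convergence along all times. To obtain it, we make the age of the controller uniformly distributed.

DEFINITION 4. The *restarting policy* $\hat d$ follows $\sigma$, with one modification. At each time $n\ge0$, before acting, it tosses an independent coin. With probability $1/(n+1)$ it discards all its data and starts $\sigma$ from the beginning.

Only the controller is restarted. The system is never reset.

LEMMA 4. *Under* (A1), $|\ell_n(z)-\ell_n(z')|\le2D(z,z')$ *for all $n$.*

Proof. We have

$$\ell_n(z)=E_z^\sigma v^*(Z_n)-E_z^\sigma r(A_n,Y_{n+1})-\beta E_z^\sigma v^*(Z_{n+1}). \tag{13}$$

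By Proposition 1, $E_z^\sigma v^*(Z_n)$ is the supremum of the expected reward of a plan started at time $n$, over all Borel selections of the plan from $h_n$. For each selection this expectation is 1-Lipschitz in $z$, by (1). The three terms in (13) therefore have Lipschitz constants $1$, $1-\beta$ and $\beta$. ∎

THEOREM 2. *The policy $\hat d$ is AO for every model that satisfies* (A1), *is covered by the sieve, and is stable under $\hat d$. In particular, if $Y$ is countable, one policy is AO for all models that satisfy* (A1) *and are stable under it.*

Proof. The last restart up to time $t$ occurs at a given $n\le t$ with probability

$$\frac1{n+1}\prod_{i=n+1}^t\frac i{i+1}=\frac1{t+1}.$$

This event depends only on the coins tossed at times $n,\dots,t$, and these are independent of $Z_n$. Let $\lambda_n$ be the law of $Z_n$ under $\hat d$. It follows that

$$E_p^{\hat d}\varphi(Z_t,A_t)=\frac1{t+1}\sum_{n\le t}\int\ell_{t-n}\,d\lambda_n, \tag{14}$$

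$$P_p^{\hat d}(X_t\in\cdot\,)=\frac1{t+1}\sum_{n\le t}\int P_z^\sigma(X_{t-n}\in\cdot\,)\,\lambda_n(dz). \tag{15}$$

Put $\mu_N=N^{-1}\sum_{n<N}\lambda_n$. Define $\nu_N$ by (4), with $d=\hat d$, and $\nu'_N$ by (9). Average (15) over $t<2N$ and keep only the terms with $n<N$ and $t-n<N$. This gives $\nu_{2N}\ge\nu'_N/4$. So $\{\nu'_N\}$ is confined, and by Theorem 1,

$$b_N:=\int\bar\ell_N\,d\mu_N\to0.$$

Apply Lemma 1 to $\{\nu_N\}$ with $\varepsilon^2$ in place of $\varepsilon$, and let

$$B_g=\{z:\gamma(z)=g,\ \psi(z)\le\varepsilon\},\quad g\in G.$$

These sets are disjoint and have $D$-diameter at most $2\varepsilon$. Since $\int\psi\,d\mu_N=\psi(\nu_N)$, the complement of their union has $\mu_N$-measure at most $\varepsilon+o(1)$.

Whenever $\mu_N(B_g)>0$, choose $z_g\in B_g$, depending on $N$, at which $\bar\ell_N$ does not exceed its $\mu_N$-average over $B_g$. Then $\mu_N(B_g)\bar\ell_N(z_g)\le b_N$. Both factors in the following sum lie in $[0,1]$, so

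$$\frac1N\sum_{n<N}\lambda_n(B_g)\,\ell_{N-1-n}(z_g)\le\min\{\mu_N(B_g),\bar\ell_N(z_g)\}\le\sqrt{b_N}.$$

In (14), with $t=N-1$, replace each $z\in B_g$ by $z_g$. By Lemma 4 this costs at most $4\varepsilon$. Therefore

$$E_p^{\hat d}\varphi(Z_{N-1},A_{N-1})\le5\varepsilon+|G|\sqrt{b_N}+o(1).$$

Let $N\to\infty$ and then $\varepsilon\to0$. The last assertion follows from Proposition 3 (a). ∎

Combining the theorem with Propositions 2 and 3 gives the following.

COROLLARY 1. *For each class below there is one policy which is AO for every member whose averaged state distributions* (4), *under that policy, are tight.*

(a) *$Y$ countable: all models with a discrete countable state space that satisfy* (A1), *together with all models that satisfy* (A2).

(b) *$Y=\mathbb R^l$: all models that satisfy* (A2) *and have observation densities satisfying* (5).

(c) *$Y$ Polish: any family with a σ-compact parameter set that satisfies* (A2) *and* (A3θ).

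COMMENT. Tightness is automatic when $S$ is compact. For a noncompact example, let $A$ be compact and consider the Euclidean systems

$$X_{n+1}=F(X_n,A_n)+\xi_n,\qquad Y_{n+1}=H(X_{n+1})+\zeta_n,$$

driven by independent i.i.d. noise sequences. Suppose that $F$ is continuous, $|F(x,a)|\le c|x|+c'$ with $c<1$, and $H$ is Borel. Suppose also that $X_0$ and $\xi_0$ have finite means, $\xi_0$ has a density, and $\zeta_0$ is nondegenerate Gaussian. Continuity of translation in $L^1$ gives (A2), condition (5) holds with $\kappa=1$, and $E|X_n|$ is bounded under every policy. So one policy is AO for all these systems, without knowledge of $F$, $H$, the noise laws or the dimension of the state.

## 5. Adaptive policies and consistent estimators

As in [8], estimators $\hat\theta_n=\hat\theta_n(h_n)$ are called *strongly consistent* if they converge almost surely to the true parameter under every policy. Corollary 1 (c) does not need them, and it applies to families in which different parameters cannot be distinguished at all. We now show that SC estimators cannot replace σ-compactness.

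THEOREM 3. *Let $0\le\beta<1$, let $A$ have two elements, and let $Y$ be any uncountable Polish space. There are a reward function and a family $(S,q_\theta,p)$, $\theta\in T$, with $S$ countable and discrete and $T$ Polish, such that:*

(a) (A2) *and* (A3θ) *hold, and every member is stable under every policy;*

(b) *SC estimators of $\theta$ exist;*

(c) *no policy is AO for all $\theta\in T$.*

Proof. *The model.* Let $T$ consist of the sequences $\theta=(\theta_1,\theta_2,\dots)$ in $L^1[0,1]$ in which each $\theta_i$ is either zero or $\{-1,1\}$-valued. It is Polish for the metric

$$\operatorname{dist}(\theta,\theta')=\sum_{i\ge1}2^{-i}\|\theta_i-\theta'_i\|_1.$$

Put $\theta_0\equiv1$. A *message of type $i$ carrying the sign $s$* is a pair $(U,V)$, where $U$ is a fresh uniform point of $[0,1]$, and $V\in\{-1,1\}$ equals $s$ with conditional probability $(1+\theta_i(U))/2$. If $\theta_i\ne0$, then $s=V\theta_i(U)$. If $\theta_i=0$, the message is independent of $s$.

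Let $A=\{-1,1\}$. The state is $(B,I,W)$, where $B,W$ are signs and $I\in\{0,1,2,\dots\}$. Initially $I=0$, $W=1$ and $B$ is uniform. After each step, $I$ and $W$ are redrawn independently, with $P(I=i)=2^{-i-1}$ and $W$ uniform. The payoffs are as follows.

- If $I\ge1$, the action is a guess of $W$. It pays $1$ if right and $0$ if wrong, and $B$ is unchanged. After a wrong guess, a *leak* occurs with probability $2^{-I}$: a message of type $I$ carrying $B$ is issued.
- If $I=0$, the action $-1$ is a *pass*, which pays $0$ and leaves $B$ unchanged. The action $1$ is a *bet*. It pays $1$ if $W=B$ and $-2$ otherwise, and $B$ is then redrawn uniformly.

The observation consists of the payoff, the old $W$, the leak if there is one, the new $I$, and a message of that new type carrying the new $W$. These observations form an uncountable Borel space, which we identify with $Y$ by a Borel isomorphism. Rescaling the payoffs does not affect asymptotic optimality, so we compute in the units above.

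*Proof of* (a). Condition (A2) holds because $S$ and $A$ are discrete. The law of $I_n$ is the same for all $n\ge1$ and all policies, which gives stability. Comparing the two possible messages of a step gives

$$\sup_{x,a}\|q_\theta(x,a,\cdot)-q_{\theta'}(x,a,\cdot)\|\le\operatorname{dist}(\theta,\theta'). \tag{16}$$

*Proof of* (b). Let $(U_n,V_n)$ be the message carrying $W_n$. The triples $(I_n,U_n,V_nW_n)$, $n\ge1$, are observed with a delay of one step. Under every policy they are i.i.d. with density

$$f_\theta(i,u,s)=2^{-i-2}(1+s\,\theta_i(u)),$$

and $\|f_\theta-f_{\theta'}\|_1=\operatorname{dist}(\theta,\theta')/2$. Identify their sample space with a half-line. For any density on the line, the histogram of $n$ samples with cell width $n^{-1/2}$ converges to it in $L^1$ almost surely [5, Chapter 3]. From a fixed dense sequence in $T$, take the first point whose density minimizes the distance to the histogram to within $1/n$. These estimators are SC.

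*The optimal actions.* When $\theta$ is known, $W$ is known if $\theta_I\ne0$ and is uniform otherwise. The sign $B$ is known if a leak of a type $i$ with $\theta_i\ne0$ has occurred since $B$ was last drawn. Otherwise it is uniform and independent of $W$.

Call a step *favourable* if $I=0$ and $W=B$. Call the following actions *mistakes*:

1. a wrong guess when $\theta_I\ne0$;
2. a bet, unless $B$ is known and the step is favourable;
3. a pass when $B$ is known and the step is favourable.

A controller who makes no mistakes has expected reward $v_1+v_2$. Here $v_1$ is the reward from guesses, which depends on the belief only through $I$. The reward $v_2$ from bets is $0$ if $B$ is unknown. If $B$ is known, $v_2=E\beta^\tau$, where $\tau\ge0$ is the waiting time for a favourable step.

Substitute $v_1+v_2$ into (2). An action that is not a mistake gives equality. Since $0\le v_2\le1$, the three kinds of mistake fall short by at least $1-\beta$, $1/2$ and $1-\beta$, respectively. Thus $v^*=v_1+v_2$ on the beliefs just described, and every mistake has $\varphi\ge c:=(1-\beta)/2$.

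*Proof of* (c). Suppose that $d$ is AO for all $\theta$, and let $L_N(\theta)$ be the expectation of $\varphi(Z_N,A_N)$ under $d$ in the model $\theta$. By (16), the laws of the first $n$ steps in two models differ by at most $n\operatorname{dist}(\theta,\theta')$, under any policy. As in (13), $L_N$ is a linear combination of suprema of expected discounted rewards, taken over sets of policies that do not depend on $\theta$. Since $\sum_tt\beta^t<\infty$, it is continuous. The sets

$$O_n=\{\theta:L_N(\theta)>c/6\text{ for some }N\ge n\}$$

are therefore open. We show that they are dense. Baire's theorem then gives a parameter with $\limsup_NL_N\ge c/6$, a contradiction.

Parameters with finitely many nonzero coordinates are dense. Fix such a $\theta$ and an arbitrarily large $i$ with $\theta_i=0$. It suffices to find $\theta'\in O_n$ that differs from $\theta$ only in coordinate $i$.

Under $\theta$, the probability $\varepsilon_t$ of a mistake at step $t$ tends to zero. Let $u_t$ be the probability that $B$ is known at time $t$. A step $t\ge1$ is favourable with probability $1/4$, independently of whether $B$ is known. In the absence of a mistake, $B$ cannot become known, and it ceases to be known after a favourable step. Hence

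$$u_{t+1}\le\tfrac34u_t+\varepsilon_t,$$

so $u_t\to0$. The probability of a bet at step $t$ is at most $u_t+\varepsilon_t$, and it too tends to zero.

Because $\theta_i=0$, a leak of type $i$ occurs at each step $t\ge1$ with probability $2^{-2i-2}$, whatever leaks occurred earlier. Choose $l$ with $(1-2^{-2i-2})^l<1/50$. Let $\Gamma_N$ be the event that step $N$ is favourable, there is no bet at steps $N-l,\dots,N$, and there is a leak of type $i$ at one of the steps $N-l,\dots,N-1$. Then

$$P_\theta(\Gamma_N)\ge\tfrac14-\tfrac1{50}-o(1).$$

Fix $N\ge n$ with $P_\theta(\Gamma_N)>1/5$.

Now divide $[0,1]$ into $R$ equal intervals, and let $\theta'_i$ take independent fair signs on them. At most $2N$ messages are issued before the action at step $N$. After averaging over the signs, a message of type $i$ whose point $U$ falls in a previously unused interval has a fair, independent $V$, exactly as under $\theta$. The two processes, hidden states included, can thus be coupled to agree through that action unless two of the points share an interval. This has probability at most $2N^2/R$.

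For large $R$, some choice of the signs therefore gives $P_{\theta'}(\Gamma_N)>1/6$. Under $\theta'$, on the event $\Gamma_N$, the leak has made $B$ known and the pass at step $N$ is a mistake. So $L_N(\theta')>c/6$ and $\theta'\in O_n$. ∎

Theorems 2 and 3 together determine when stability alone is enough.

COROLLARY 2. *Let $A$ have two elements, let $Y$ be Polish, and let $0\le\beta<1$. The following are equivalent.*

(a) *For every bounded reward function there is a policy which is AO for all models that are stable under every policy.*

(b) *$Y$ is countable.*

## 6. Concluding remarks

Stability cannot be omitted from Theorem 2, and in (A2) total variation cannot be replaced by weak convergence. Take $A=Y=\{0,1\}$, with reward $1-\beta$ when $a=y$ and zero otherwise. Let the state be an infinite binary sequence whose first digit is observed and removed at each step. The state space is compact and the transition law is weakly continuous. For a deterministic initial state, $v^*=1$. If that state is chosen by coin tossing, any fixed policy errs with probability $1/2$ at each step. By dominated convergence, the policy fails to be AO for some deterministic initial state.

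Some information about the reward is also indispensable, since two models could otherwise produce the same observations and reward opposite actions. We have assumed that the reward is observed. A reward $r(x,a,\theta)$ that is never observed, but is tied to the observations through the parameter, is not treated here.

Finally, Theorem 2 gives convergence in mean, which is what Schäl's criterion requires. It does not give the almost sure convergence of $\varphi$ that [8] obtains from complete observations and SC estimators. It gives no rate, and the sieves of Proposition 3 are too large for practical computation.
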